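\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tF}{\tilde{\mathcal{F}}}
\newcommand{\tT}{\tilde{T}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\bt}{\bm{\beta}}
\newcommand{\gm}{\bm{\gamma}}
\newcommand{\dl}{\bm{\delta}}
\newcommand{\kp}{\hat{\bm{\kappa}}}

\title{A short proof of the monotone block Gauss and Gauss-Radau bounds for $B^T(A+sI)^{-1}B$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be symmetric positive definite, $B$ a block of orthonormal columns, and $s>0$. Zimmerling, Druskin and Simoncini showed that, when the block Lanczos algorithm runs without deflation, the block Gauss rule and the block Gauss-Radau rule with node zero bound $B^T(A+sI)^{-1}B$ from below and above in the Loewner order, and that both bounds improve strictly at each step.

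We derive this theorem from a difference of squares. The error of each rule is a quadratic form in a residual, which gives the two bounds. Monotonicity is the same pair of bounds with a Lanczos matrix in place of $A$. No continued fraction, pivot recurrence or convergence argument is needed. If the first $m$ Lanczos blocks have full rank, all inequalities at step $m$ are strict, except that the Gauss lower bound is strict exactly when the next block also has full rank.
\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Consider a symmetric positive definite (s.p.d.) matrix $A\in\RR^{n\times n}$, a matrix $B\in\RR^{n\times p}$ with $B^TB=I$, and the transfer function
\[
\F(s)=B^T(A+sI)^{-1}B,\qquad s>0 .
\]
From $m$ block Lanczos steps one obtains two approximations of $\F$: the block Gauss rule $\F_m$, and the block Gauss-Radau rule $\tF_m$ with $p$ nodes at zero. The main result of Zimmerling, Druskin and Simoncini \cite[Theorem~1 and Proposition~3]{ZDS} is that, if no deflation occurs,
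\begin{equation}\label{eq:goal}
0<\F_{m-1}(s)<\F_m(s)<\F(s)<\tF_m(s)<\tF_{m-1}(s).
\end{equation}
Our purpose is to give a short proof of \eqref{eq:goal}, including the strictness of every inequality.

For $p=1$, bounds of this kind belong to the theory of Gauss quadrature and Pad\'e approximation \cite{BGM,GM,LRW}. For blocks we know of two proofs. The one in \cite{ZDS} extracts Stieltjes parameters from a block $LDL^T$ factorization, passes to a matrix pencil, and expands both rules as matrix continued fractions. Monotonicity comes from an induction through the fraction, and the bounds from convergence as $m$ grows. The same technique is used in \cite{DZ,ZD}. Meurant and Tich\'y \cite[Theorems~5.1 and~7.6]{MT} treat the corresponding bounds for block conjugate gradients (CG), which differ from the present ones by a shift of $A$. They relate the pivots of three block factorizations, prove positivity by induction, and obtain the upper bound by telescoping to an iteration at which the block residual vanishes. Thus both proofs establish monotonicity first, and both rely on the iterations after step $m$ to compare $\tF_m$ with $\F$.

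We argue in the opposite order. The bounds at a fixed step follow by inserting two trial vectors into one identity. The trial vector for the upper bound is the Gauss-Radau solution with its last block cancelled by a null vector of the Gauss-Radau matrix. The resulting bounds hold for semidefinite $A$, so they can be applied to the Gauss and Gauss-Radau matrices themselves. This gives monotonicity with no further calculation.

Several ingredients are known. The identity, with the upper and lower bounds it gives for an arbitrary trial vector, is used to monitor CG in Gaussian process regression; see \cite[Lemma~3]{ABW} and \cite{GibbsMacKay}. For scalar problems, the connection between such dual variational bounds and Pad\'e approximants is old \cite{BR}. That the Gauss error equals the squared energy norm of the CG error is standard \cite{GM,GS}, and a block version is \cite[(6.1)]{MT}. Regarding a quadrature rule as one more measure with the given moments is a familiar device in the moment problem \cite{KN}. Our contribution is the choice of trial vector for the block Gauss-Radau rule and the combination of these ideas into a proof of \eqref{eq:goal}.

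Sections~\ref{sec:gauss} and~\ref{sec:radau} define the two rules, section~\ref{sec:bounds} contains the proof, and section~\ref{sec:example} gives a small example. Appendix~\ref{app} checks that our Gauss-Radau matrix is the one in \cite{ZDS}.

\subsection{Notation}

Inequalities between symmetric matrices refer to the Loewner order: $M<N$ if $N-M$ is positive definite, and $M\le N$ if it is positive semidefinite. We write $E_k$ for the $k$th block of $p$ columns of an identity matrix whose order is clear from the context. The blocks of a vector $y\in\RR^{mp}$ are $y_k=E_k^Ty$. Arithmetic is exact throughout.

\section{Block Lanczos and the block Gauss rule}\label{sec:gauss}

Starting from $Q_1=B$, the block Lanczos algorithm \cite{GU,GM} computes
\[
\al_i=Q_i^TAQ_i,\qquad
W_i=AQ_i-Q_i\al_i-Q_{i-1}\bt_i^T,\qquad
Q_{i+1}\bt_{i+1}=W_i .
\]
The last equation is a QR factorization, and the term with $Q_{i-1}$ is absent for $i=1$. Deflation means that some $W_i$ has rank less than $p$, that is, $\bt_{i+1}$ is singular.

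Suppose that $\bt_2,\dots,\bt_m$ are nonsingular. We assume nothing about the rank of $W_m$. Then $\bQ=[Q_1,\dots,Q_m]$ and $W=W_m$ satisfy the usual Lanczos relation
\begin{equation}\label{eq:lanczos}
A\bQ=\bQ T_m+WE_m^T,\qquad \bQ^T\bQ=I,\qquad \bQ^TW=0,\qquad B=\bQ E_1,
\end{equation}
with the s.p.d. matrix
\begin{equation}\label{eq:T}
T_m=\bQ^TA\bQ=
\begin{pmatrix}
\al_1&\bt_2^T&&\\
\bt_2&\al_2&\ddots&\\
&\ddots&\ddots&\bt_m^T\\
&&\bt_m&\al_m
\end{pmatrix}.
\end{equation}
This is all we use about the algorithm. The block Gauss rule is
\[
\F_m(s)=E_1^T(T_m+sI)^{-1}E_1 .
\]

\section{The block Gauss-Radau rule}\label{sec:radau}

The block Gauss-Radau rule is
\[
\tF_m(s)=E_1^T(\tT_m+sI)^{-1}E_1,
\]
where $\tT_m$ is $T_m$ with its last diagonal block changed so that zero becomes an eigenvalue of multiplicity $p$ \cite{GM,MT,ZDS}. Explicitly, $\tT_1=0$, and for $m\ge2$, with $C=E_{m-1}\bt_m^T$ and $Y=T_{m-1}^{-1}C$,
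\begin{equation}\label{eq:tT}
T_m=\begin{pmatrix}T_{m-1}&C\\ C^T&\al_m\end{pmatrix},\qquad
\tT_m=\begin{pmatrix}T_{m-1}&C\\ C^T&C^TT_{m-1}^{-1}C\end{pmatrix}
=[I,\,Y]^T\,T_{m-1}\,[I,\,Y].
\end{equation}
The product form shows that $\tT_m\ge0$, and that every $w\in\RR^p$ is the last block of a null vector of $\tT_m$, namely $[-Yw;\,w]$. Both facts are trivial for $m=1$.

\section{Two-sided bounds and monotonicity}\label{sec:bounds}

\subsection{The bounds at a fixed step}

We state the bounds for any semidefinite matrix that satisfies a Lanczos relation, because we will apply them to $\tT_m$ as well.

\begin{proposition}\label{prop}
Let $m\ge1$ and let $A=A^T\ge0$ satisfy \eqref{eq:lanczos}, where $T_m$ is s.p.d. and of the form \eqref{eq:T} with $\bt_2,\dots,\bt_m$ nonsingular. Then, for every $s>0$,
\[
\F_m(s)\le B^T(A+sI)^{-1}B<\tF_m(s).
\]
The first inequality is strict if and only if $W$ has rank $p$.
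\end{proposition}

\begin{proof}
Fix $v\in\RR^p$, $v\neq0$, and put $e=E_1v$, $b=Bv=\bQ e$ and $G=(A+sI)^{-1}$. Define $u$ and $\tu$ by
\[
(T_m+sI)u=e,\qquad (\tT_m+sI)\tu=e .
\]
We have to compare $b^TGb$ with $e^Tu=v^T\F_m(s)v$ and $e^T\tu=v^T\tF_m(s)v$. The last blocks $u_m$ and $\tu_m$ are nonzero. Indeed, if the last block of either solution vanished, then block rows $m,m-1,\dots,2$ would make the other blocks vanish in turn, since the $\bt_i$ are nonsingular. This contradicts $e\ne0$.

For any $x$ with residual $r=b-(A+sI)x$ we have $x=G(b-r)$. As $G$ is symmetric,
\begin{equation}\label{eq:squares}
b^TGb-r^TGr=(b+r)^Tx .
\end{equation}

\emph{Lower bound.} Take $x=\bQ u$. By \eqref{eq:lanczos}, $r=-Wu_m$, which is orthogonal to $x$. So \eqref{eq:squares} gives
\begin{equation}\label{eq:errG}
b^TGb-e^Tu=r^TGr\ge0,
\end{equation}
with equality exactly when $Wu_m=0$. The linear map $v\mapsto u_m$ is injective, hence a bijection of $\RR^p$. Therefore \eqref{eq:errG} is strict for all $v\neq0$ if and only if $W$ has rank $p$.

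\emph{Upper bound.} Choose $z$ with $\tT_mz=0$ and $z_m=\tu_m$, and take $x=\bQ(\tu-z)$. The last block of $\tu-z$ is zero, so \eqref{eq:lanczos} gives $Ax=\bQ T_m(\tu-z)=\bQ\tT_m(\tu-z)$. Hence
\[
r=\bQ\bigl(e-(\tT_m+sI)(\tu-z)\bigr)=s\bQ z .
\]
Since $z^Te=z^T(\tT_m+sI)\tu=sz^T\tu$, the right-hand side of \eqref{eq:squares} is
\[
(e+sz)^T(\tu-z)=e^T\tu-sz^Tz=e^T\tu-s^{-1}r^Tr .
\]
Thus
\begin{equation}\label{eq:errR}
e^T\tu-b^TGb=r^T(s^{-1}I-G)\,r .
\end{equation}
The matrix $s^{-1}I-G=s^{-1}(A+sI)^{-1}A$ is positive semidefinite and has the same null space as $A$. Moreover $\bQ^TAr=sT_mz\neq0$, because $z_m=\tu_m\neq0$ and $T_m$ is nonsingular. So \eqref{eq:errR} is positive.
\end{proof}

\subsection{Monotonicity}

The full result follows by applying Proposition~\ref{prop} to $A$, $T_m$ and $\tT_m$.

\begin{theorem}\label{thm}
Let $A$ be s.p.d., $B^TB=I$ and $m\ge2$, and suppose that the block Lanczos coefficients $\bt_2,\dots,\bt_m$ are nonsingular. Then, for every $s>0$,
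\begin{equation}\label{eq:chain}
0<\F_{m-1}(s)<\F_m(s)\le\F(s)<\tF_m(s)<\tF_{m-1}(s),
\end{equation}
and $\F_m(s)<\F(s)$ if and only if $\bt_{m+1}$ is nonsingular. In particular, \eqref{eq:goal} holds when there is no deflation.
\end{theorem}

\begin{proof}
The first inequality holds because $T_{m-1}+sI$ is s.p.d. The assertions involving $\F(s)$ are Proposition~\ref{prop}.

Let $H$ be $T_m$ or $\tT_m$, so that $H\ge0$, and let $P$ consist of the first $(m-1)p$ columns of the identity of order $mp$. By \eqref{eq:tT},
\[
HP=PT_{m-1}+(E_m\bt_m)E_{m-1}^T .
\]
This is \eqref{eq:lanczos} for $m-1$ steps, with $(H,E_1,P,E_m\bt_m)$ in place of $(A,B,\bQ,W)$, and $E_m\bt_m$ has rank $p$. The two rules at step $m-1$ depend only on $T_{m-1}$, so Proposition~\ref{prop} gives
\[
\F_{m-1}(s)<E_1^T(H+sI)^{-1}E_1<\tF_{m-1}(s).
\]
The middle term is $\F_m(s)$ for $H=T_m$ and $\tF_m(s)$ for $H=\tT_m$.
\end{proof}

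By \eqref{eq:chain}, $0\le\F-\F_m<\tF_m-\F_m$. Comparing largest eigenvalues gives the computable error bound of \cite{ZDS},
\[
\|\F(s)-\F_m(s)\|_2<\|\tF_m(s)-\F_m(s)\|_2,\qquad s>0 .
\]

\begin{remark}\label{rem:rank}
Proposition~3 of \cite{ZDS} lists only the nonsingularity of $\bt_j$ for $j\le m$ as a hypothesis, but the convergence on which its proof rests is asserted there in the absence of deflation. Theorem~\ref{thm} shows how much of that assumption is needed. The inequality $\F_m<\F$ is false if $\bt_{m+1}$ is singular, the other four inequalities hold regardless, and later coefficients play no role.
\end{remark}

\section{A numerical example}\label{sec:example}

Take $p=1$, $m=2$, $s=1$ and
\[
A=T_2=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
B=\begin{pmatrix}1\\0\end{pmatrix},\qquad\text{so that}\qquad
\tT_2=\begin{pmatrix}2&1\\1&1/2\end{pmatrix}.
\]
Then \eqref{eq:chain} reads $0<\frac13<\frac38\le\frac38<\frac37<1$. The equality $\F_2=\F$ occurs because $W_2=0$, as in Remark~\ref{rem:rank}. For $v=1$ the vectors in the proof of the upper bound are $\tu=\frac17(3,-2)^T$ and $r=z=\frac17(1,-2)^T$. Formula \eqref{eq:errR} gives the error $\frac5{49}-\frac{19}{392}=\frac3{56}$, which is $\frac37-\frac38$.

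\section{Conclusions}

For the resolvent with a real shift $s>0$, the block Gauss and Gauss-Radau errors are the quadratic forms \eqref{eq:errG} and \eqref{eq:errR}. The two bounds therefore reduce to $0<(A+sI)^{-1}\le s^{-1}I$, and their strictness, in the absence of deflation, to a back substitution. Monotonicity is a special case of the bounds, since $T_m$ and $\tT_m$ are semidefinite matrices whose Lanczos matrix at step $m-1$ is $T_{m-1}$.

\appendix

\section{Agreement of the two definitions of $\tT_m$}\label{app}

This appendix translates notation and is not used in the proofs above. In \cite{ZDS}, $\tF_1(s)=s^{-1}I$, as here. For $m\ge2$ the last diagonal block of $\tT_m$ is written there as $\tilde\al_m=\kp_m^{-T}\gm_{m-1}^{-1}\kp_m^{-1}$, where $\kp_1=I$, $\gm_1^{-1}=\al_1$ and
\[
\kp_i^{-1}=-\gm_{i-1}\kp_{i-1}^T\bt_i^T,\qquad
\gm_i^{-1}=\kp_i^T\al_i\kp_i-\gm_{i-1}^{-1},\qquad i\ge2 .
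\]
The $\gm_i$ are symmetric. Put $\dl_i=\kp_i^{-T}\gm_i^{-1}\kp_i^{-1}$, so that $\dl_1=\al_1$. The first recurrence gives $\tilde\al_i=\bt_i\dl_{i-1}^{-1}\bt_i^T$, and the second then gives $\dl_i=\al_i-\bt_i\dl_{i-1}^{-1}\bt_i^T$. Hence the $\dl_i$ are the pivots of block Gaussian elimination on $T_m$. The inverse of the last pivot of $T_{m-1}$ is the last diagonal block of $T_{m-1}^{-1}$, so
\[
\tilde\al_m=\bt_mE_{m-1}^TT_{m-1}^{-1}E_{m-1}\bt_m^T=C^TT_{m-1}^{-1}C,
\]
which is the block used in \eqref{eq:tT}.

\end{document}
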